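# Continuous Causal Reasoning Cannot Be Axiomatized

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern gave a complete axiomatization of counterfactual reasoning for causal models whose equations have a unique solution under every intervention. His equations are arbitrary functions, whereas the feedback models used in the sciences typically have real variables and continuous equations. It is shown here that these models have no effective complete axiomatization. For some fixed number of variables, each ranging over a compact interval, it is undecidable whether a finite table of rational values of the structural equations fits a continuous model with unique solutions, and the valid formulas are not recursively enumerable. The same holds if the equations are required to be smooth, polynomial, or dynamically stable under every intervention. If either continuity or feedback is dropped, satisfiability is in NP.

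## 1 INTRODUCTION

Structural equations with feedback are usually read as describing an equilibrium [Strotz and Wold 1960; Mooij, Janzing, and Schölkopf 2013]. For counterfactuals to have definite values, every intervention should lead to exactly one equilibrium. This assumption underlies the axioms of Galles and Pearl [1998] and much of the current theory of cyclic causal models [Bongers et al. 2021]. Halpern [1998] proved that, over finite ranges, its logical content is captured by composition, effectiveness, and reversibility, together with axioms saying that each variable has exactly one value.

The examples that motivate feedback, such as supply and demand or predators and prey, have two further features:

- the variables are real quantities, and
- the equations are continuous.

For recursive (acyclic) models, continuity makes no difference to the logic, since finitely many values of a function can always be interpolated. With feedback, interpolation may create a second equilibrium, so continuity gives rise to new laws. What has to be added to Halpern's axioms to capture them?

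I show that no effective list of axioms is enough. More precisely, there is a fixed number of variables for which:

1. it is undecidable whether finitely many experimental outcomes are consistent with a continuous model that has unique solutions;

2. the formulas valid in these models are not recursively enumerable;

3. both statements remain true for polynomial models that satisfy the Gale–Nikaido uniqueness condition and are globally stable under every intervention.

The hard formulas are conjunctions of atomic counterfactuals. They contain no quantifiers, arithmetic, inequalities, or probabilities.

Earlier extensions of Halpern's theorem beyond finite models were positive. Ibeling and Icard [2019] axiomatize computable acyclic models with infinitely many variables and obtain NP-completeness. Halpern and Peters [2022] axiomatize a generalization of structural equation models that allows infinite ranges and is intended to cover dynamical systems. Neither paper imposes continuity. In economics, Brown and Matzkin [1996] reduce the consistency of finite data with competitive equilibrium to finitely many polynomial inequalities. The present result rules out any effective reduction of that kind for continuous models with unique solutions.

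The proof uses the word problem for groups. The closest use of topology that I know of is by Franek and Krčál [2015], who show that it is undecidable whether a *given* system of equations has a solution that survives perturbation. Here the equations are unknown, and finitely many of their values must force a topological obstruction in every model that fits them.

Section 2 defines the models and languages. Section 3 derives a new law from continuity and states the main theorem. Section 4 treats decision problems, and Section 5 lists some open questions. The longer proofs are in the appendix.

## 2 SYNTAX AND SEMANTICS

I use Halpern's framework with real ranges. Exogenous variables are omitted, since one context suffices for the lower bounds.

**Causal Models** There are $n$ variables $X_1,\dots,X_n$, each with range $I=[0,10]$. (The endpoints are chosen for convenience.) A *state* is a point of $I^n$. A *causal model* is a map $F:I^n\to I^n$ such that $F_i(x)$ does not depend on $x_i$. The equation for $X_i$ is $x_i=F_i(x)$.

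An *intervention* $\vec Y\leftarrow\vec y$ sets some variables to given values and leaves the others *free*. A *solution* of the intervention is a state that has these values and satisfies the equations of the free variables.

I consider four classes of models:

1. $\mathcal T_{\rm uniq}(n)$: the models in which every intervention, including the empty one, has exactly one solution;

2. $\mathcal T_{\rm cont}(n)$: the continuous models in $\mathcal T_{\rm uniq}(n)$;

3. $\mathcal T_{\rm reg}(n)$: the *regular* models, in which $F$ extends to a $C^1$ map on a neighborhood of $I^n$ and all principal minors of $\mathrm{Id}-DF(x)$ are positive at every state $x$;

4. $\mathcal T_{\rm poly}(n)$: the regular models whose equations are polynomials.

In $\mathcal T_{\rm cont}(n)$, the solution of $\vec Y\leftarrow\vec y$ depends continuously on $\vec y$, because it is a function with a closed graph and values in a compact set.

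A map $f$ from a box in $\mathbb R^n$ to $\mathbb R^n$ is a *P-function* if, for all $x\ne y$, there is an $i$ with
$$(x_i-y_i)(f_i(x)-f_i(y))>0.$$
A $C^1$ map on a box whose Jacobian has positive principal minors everywhere is a P-function [Gale and Nikaido 1965; Moré and Rheinboldt 1973].

Call a model in $\mathcal T_{\rm cont}(n)$ *stable* if there are speeds $\lambda_1,\dots,\lambda_n>0$ such that, under every intervention, every trajectory of
$$\dot x_i=\lambda_i(F_i(x)-x_i)\qquad(X_i\text{ free})$$
converges to the solution of that intervention.

**Proposition 2.1:** *Every regular model belongs to $\mathcal T_{\rm cont}(n)$ and is stable.*

**Proof:** Solutions exist by Brouwer's theorem. Two distinct solutions of one intervention would violate the P-function inequality for $f(x)=x-F(x)$, since every product would be zero. Stability follows by separating time scales, an idea due to Fisher and Fuller [1958] and McFadden [1968]. The appendix gives the argument. ∎

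**Syntax** An *atomic formula* has the form $[\vec Y\leftarrow\vec y](X=x)$, where all the values are rational. The language $\mathcal L_{\rm uniq}$ consists of the Boolean combinations of atomic formulas. The Galles–Pearl language $\mathcal L_{\rm GP}$ consists of their conjunctions.

**Semantics** The formula $[\vec Y\leftarrow\vec y](X=x)$ is true in a model in $\mathcal T_{\rm uniq}(n)$ if $X$ has value $x$ in the solution of $\vec Y\leftarrow\vec y$. The connectives, satisfiability, and validity have their usual meanings.

A *table* is a finite set of pairs $(u,t)$ of rational states, called its *rows*. A model *fits* the table if $F(u)=t$ for every row. The equality $F_i(u)=t_i$ says that $X_i$ takes the value $t_i$ when all other variables are set as in $u$. Thus, fitting a table is expressed by a formula of $\mathcal L_{\rm GP}$.

A model *fits the table in sign* if $F_i(u)-u_i$ and $t_i-u_i$ have the same sign (positive, negative, or zero) for every row and every $i$.

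## 3 AXIOMATIZATIONS

Continuity strengthens reversibility. Given states $u$ and $v$, say that $X_i$ *pulls $u$ toward $v$* if
$$(F_i(u)-u_i)(v_i-u_i)>0.$$

**Lemma 3.1 (ordered reversibility):** *If $F\in\mathcal T_{\rm cont}(n)$ and $u\neq v$, then some variable pulls $u$ toward $v$ or pulls $v$ toward $u$.*

**Proof:** Let $\pi$ be the nearest-point projection of $I$ onto a subinterval $[a,b]$. I first show that replacing one equation $F_i$ by $\pi\circ F_i$ preserves membership in $\mathcal T_{\rm cont}(n)$.

Only interventions that leave $X_i$ free are affected. Fix one. Let $z(y)$ be the solution when $X_i$ is also set to $y$, and put $\psi(y)=F_i(z(y))$. Solutions in the original model correspond to fixed points of $\psi$. Solutions in the modified model correspond to fixed points of $\pi\circ\psi$.

The continuous map $\psi:I\to I$ has a unique fixed point $y^*$. By the intermediate value theorem, $\psi(y)>y$ for $y<y^*$ and $\psi(y)<y$ for $y>y^*$. Hence the only fixed point of $\pi\circ\psi$ is $\pi(y^*)$, as required.

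Now apply this operation to each variable in turn, projecting $F_i$ onto the interval with endpoints $u_i$ and $v_i$. If no variable pulls either state toward the other, then both $u$ and $v$ satisfy all the resulting equations. This contradicts uniqueness. ∎

Lemma 3.1 excludes certain two-row tables, so it yields a sound axiom scheme in $\mathcal L_{\rm uniq}$. The scheme is not valid without continuity.

**Example 3.2:** Take two variables. Let each equal 0 if the other equals 1, and equal 2 otherwise. This model is in $\mathcal T_{\rm uniq}(2)$, with $F(1,1)=(0,0)$ and $F(2,2)=(2,2)$. By Lemma 3.1, no model in $\mathcal T_{\rm cont}(2)$ has these two values. ∎

One might hope that ordered reversibility, perhaps with a few further schemes, would give completeness. The main theorem rules this out.

**Theorem 3.3:** *There are an integer $n$ and an algorithm that converts each Turing machine $M$ into a table $D_M$ over $n$ variables, with entries in $[1,9]$, such that:*

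*(a) if $M$ halts on the empty input, then some model in $\mathcal T_{\rm poly}(n)$ fits $D_M$;*

*(b) otherwise, no model in $\mathcal T_{\rm cont}(n)$ fits $D_M$, even in sign.*

The proof is in the appendix. Its plan is as follows. Three variables serve as parameters, and the others encode a point of a fixed simplicial complex $\Delta$. By Lemma 3.1, a few rows can exclude a region of values of the encoding variables *for every setting of the parameters* in a cube. Enough such rows force the equilibrium to define a continuous map from the cube to $\Delta$. Further rows force a polygon in the cube to trace a prescribed loop. That loop must therefore be contractible.

For the converse, a contraction of the loop tells us what the equilibrium should be for each parameter setting. The rows are then installed as exceptions to this default. The difficulty is that two exceptions might activate each other and create a second equilibrium. This is prevented by using seven copies of each encoding variable, with priorities given by a tournament.

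**Corollary 3.4:** *Let $n$ be as in Theorem 3.3, and suppose that*
$$\mathcal T_{\rm poly}(n)\subseteq\mathcal T'\subseteq\mathcal T_{\rm cont}(n).$$
*The formulas of $\mathcal L_{\rm uniq}$ valid in $\mathcal T'$ are not recursively enumerable. Hence no system with recursively enumerable axioms and finitary rules is sound and complete for $\mathcal T'$.*

**Proof:** The negation of the formula expressing $D_M$ is valid in $\mathcal T'$ exactly when $M$ does not halt. ∎

The corollary applies to the continuous, Lipschitz, smooth, analytic, and polynomial models with unique solutions. By Proposition 2.1, it also applies to the regular models and to the stable models.

## 4 DECISION PROCEDURES

For a fixed finite signature, Halpern observed that satisfiability can be decided in linear time. For continuous models, fixing the variables does not even give decidability.

**Theorem 4.1:** *For $n$ and $\mathcal T'$ as in Corollary 3.4, satisfiability of $\mathcal L_{\rm GP}$ in $\mathcal T'$ is undecidable. For $\mathcal T_{\rm poly}(n)$, satisfiability of either language is complete for the recursively enumerable sets. No computable function of a table bounds the least degree of a model in $\mathcal T_{\rm poly}(n)$ that fits it, when one exists.*

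**Proof:** The lower bounds follow from Theorem 3.3. For each $d$, the existence of a satisfying model in $\mathcal T_{\rm poly}(n)$ of degree at most $d$ is a first-order statement about the real field, so it is decidable [Tarski 1951]. Trying successive values of $d$ gives recursive enumerability. A computable bound on $d$ would decide the halting problem. ∎

Both continuity and feedback are needed. The next result is elementary and is included for comparison. Its recursive case is essentially Halpern's.

**Theorem 4.2:** *Satisfiability of $\mathcal L_{\rm uniq}$ is in NP for continuous recursive models, and also for $\mathcal T_{\rm uniq}(n)$, where all ranges are $I$. This holds even if the list of variables is part of the input.*

**Proof:** Given in the appendix. ∎

Theorem 3.3 also has a consequence outside causal reasoning. A finite set of pairs extends to a maximal monotone operator whenever every two pairs satisfy the monotonicity inequality (see [Minty 1962]). P-functions are a standard generalization of strictly monotone maps, but they admit no effective interpolation criterion.

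**Corollary 4.3:** *For some fixed $n$, it is undecidable whether finitely many rational pairs $(u,y)$ lie on the graph of a continuous P-function $f:I^n\to\mathbb R^n$.*

**Proof:** Use the pairs $(u,u-t)$ for $(u,t)\in D_M$. If $M$ halts, take $f(x)=x-F(x)$, with $F$ as in Theorem 3.3(a).

Conversely, let $f$ be an interpolating P-function. Each $f_i$ is strictly increasing in $x_i$. With the other coordinates fixed, let $F_i(x)$ be its zero in $I$. If there is no zero, take 0 when $f_i$ is positive and 10 when it is negative. The map $F$ has a closed graph, so it is continuous, and solutions exist by Brouwer's theorem.

If $x$ and $y$ solve the same intervention and $x_i>y_i$, then $f_i(x)\le0\le f_i(y)$. The P-function inequality therefore gives $x=y$, so $F\in\mathcal T_{\rm cont}(n)$. Since the table entries are interior to $I$, the model $F$ fits $D_M$ in sign. Hence $M$ halts. ∎

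## 5 CONCLUSION

Halpern showed that the logic of unique solutions has a short list of axioms. Once the equations are required to be continuous, it has no effective list at all, and assuming smoothness or stability does not restore one.

Three questions remain. The number of variables in Theorem 3.3 is large, and I do not know the least number for which undecidability holds. I also do not know whether satisfiability in $\mathcal T_{\rm cont}(n)$ is recursively enumerable, as it is in $\mathcal T_{\rm poly}(n)$. Finally, the proof uses bounded ranges. On the whole real line, Lemma 3.1 fails for unstable systems such as $X=2Y$, $Y=2X$, so arbitrary continuous equations on unbounded ranges need a different argument.

## A PROOFS

### Proof of Theorem 3.3

**Step 1: The complex and the polygon.** There is a finitely presented group whose word problem is hard for the halting problem: from $M$ one can compute a word that equals the identity exactly when $M$ halts [Novikov 1955; Boone 1959].

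Triangulate the presentation complex of this group, and let $\Delta$ be the barycentric subdivision. Every set of pairwise adjacent vertices of $\Delta$ spans a simplex. From $M$ we can compute a closed edge path $\omega$ in $\Delta$ that is null-homotopic exactly when $M$ halts. Let $R$ be the vertex set of $\Delta$, and let $N=|R|$. Neither depends on $M$.

List the vertices and edges of $\omega$ alternately, in cyclic order. Repeat one vertex consecutively as often as needed to obtain a list $\sigma_1,\dots,\sigma_{3m}$ with $m\ge3$. Each edge in the list lies between its two endpoints.

Choose distinct rationals $a_1,\dots,a_m\in(1,9)$, and put $a_{m+1}=a_1$. Let $\Pi$ be the closed polygon that visits
$$(a_h,a_h,a_h),\quad(a_{h+1},a_h,a_h),\quad(a_{h+1},a_{h+1},a_h)$$
for $h=1,\dots,m$. It has $3m$ sides, each parallel to a coordinate axis. Extend side $\ell$ to a segment $L_\ell$ running all the way across $I^3$. Comparing their constant coordinates shows that two of these segments meet only if the sides are consecutive, and then only at their common corner.

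**Step 2: The table.** There are three *parameters*, whose values are written $p=(p_1,p_2,p_3)$. There is also a *flag* for each pair $(r,k)\in R\times\mathbb Z_7$. Call $r$ its *vertex* and $k$ its *color*. The vector of flag values is written $z$. Thus $n=7N+3$.

Say that color $d$ *beats* color $k$ if $k-d\in\{1,2,4\}$ modulo 7. This is the seven-vertex tournament from Schütte's problem [Erdős 1963]. It has two properties:

- no color beats itself, and no two colors beat each other;
- any two colors are beaten by a common color.

The first holds because $\{1,2,4\}$ is disjoint from its negative. The second holds because every residue is a difference of two members of $\{1,2,4\}$.

Each row $C=(u^C,t^C)$ is specified by a set $J_C$ of flags and a point $q^C$ of the parameter cube. There are three kinds of rows.

1. *Cover rows.* Here $J_C$ is the set of all flags. There is one row for each $q^C\in\{1,9\}^3$.

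2. *Conflict rows.* Here $J_C$ consists of two flags whose vertices are distinct and nonadjacent. For each such pair, there is one row for each $q^C\in\{1,9\}^3$.

3. *Boundary rows.* For each side $\ell$ and each flag $j$ whose vertex is not in $\sigma_\ell$, there are two rows with $J_C=\{j\}$. Their points $q^C$ are the two points of $L_\ell$ whose varying coordinate is 1 or 9.

Give the rows pairwise distinct rational *thresholds* $c_C$. Take $c_C\in(5,6)$ for cover rows and $c_C\in(4,5)$ for the others. For each conflict or boundary row, choose a color $d_C$ that beats the color of every flag in $J_C$.

For a flag $j$, define
$$t^C_j=\begin{cases}9&\text{if $C$ is a cover row, or $j$ has color }d_C,\\1&\text{otherwise,}\end{cases}
\qquad
u^C_j=\begin{cases}c_C&\text{if }j\in J_C,\\t^C_j&\text{otherwise.}\end{cases}$$
In particular, $t^C_j=1$ for all $j\in J_C$ unless $C$ is a cover row.

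The parameter part of $u^C$ is $q^C$. For cover and conflict rows, the parameter part of $t^C$ is also $q^C$. For boundary rows, it agrees with $q^C$ in the varying coordinate of $L_\ell$ and equals 5 in the other two coordinates.

This defines $D_M$.

**Step 3: A model yields a contraction.** Suppose that $F\in\mathcal T_{\rm cont}(n)$ fits $D_M$ in sign. For $p\in[1,9]^3$, let $v(p)$ be the solution when the parameters are set to $p$ and all flags are free. Call a flag $j$ *high* at $p$ if $v_j(p)>5$. I claim that:

(i) some flag is high;

(ii) two flags with distinct nonadjacent vertices are never both high;

(iii) if $p$ lies on side $\ell$, then every high flag has its vertex in $\sigma_\ell$.

Suppose that one of these fails at $p$, and write $v=v(p)$. Consider the corresponding rows: the eight cover rows, the eight conflict rows for the offending pair, or the two boundary rows for the offending side and flag. Choose $C$ among them so that
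$$q^C_a=\begin{cases}1&\text{if }F_a(v)\ge p_a,\\9&\text{otherwise}\end{cases}$$
for each parameter $a$ in which these rows differ.

Such a parameter does not pull $v$ toward $u^C$, by the choice of $C$. It does not pull $u^C$ toward $v$, since $t^C_a=u^C_a$. Any remaining parameter has the same value in both states, so it does not pull either.

No flag pulls $v$ toward $u^C$, since all flag equations hold at $v$. A flag outside $J_C$ does not pull $u^C$ toward $v$, since its equation holds at $u^C$. For $j\in J_C$, we have
$$v_j\le5<u^C_j<t^C_j$$
if $C$ is a cover row, and
$$t^C_j<u^C_j<5<v_j$$
otherwise. So these flags do not pull $u^C$ toward $v$ either, and $u^C\ne v$. This contradicts Lemma 3.1 and proves the claim.

Now put
$$w_r(p)=\sum_{k\in\mathbb Z_7}\max\{v_{(r,k)}(p)-5,\,0\}.$$
These functions are continuous. By (i), their sum is positive. By (ii), the vertices of positive weight span a simplex. Normalizing the weights therefore gives the barycentric coordinates of a continuous map $H:[1,9]^3\to\Delta$.

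By (iii), $H$ maps side $\ell$ into $\sigma_\ell$. A side labeled by a vertex is mapped to that vertex. A side labeled by an edge is then mapped to a path within that edge from one endpoint to the other. Hence $H|_\Pi$ is homotopic to $\omega$. Since the cube is contractible, $\omega$ is null-homotopic and $M$ halts. This proves (b).

**Step 4: A contraction yields default values.** For the rest of the proof, suppose that $\omega$ is null-homotopic.

Map $\Pi$ to $\Delta$ along $\omega$, sending side $\ell$ into $\sigma_\ell$. Extend this map to $\bigcup_\ell L_\ell$ by making it constant on each piece that protrudes from a corner. The resulting map is null-homotopic. By the homotopy extension property, it extends to a continuous map
$$G:I^3\to\Delta,\qquad G(L_\ell)\subseteq\sigma_\ell.$$
Write $G_r$ for its barycentric coordinates.

Disjoint compact sets can be separated by smooth functions. So for each vertex $r$ there are smooth functions $\theta_r:I^3\to[1,9]$ and $\eta^1_r,\eta^9_r:I^3\to[0,1]$ such that:

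- $\theta_r=1$ where $G_r\le\frac1{3N}$, and $\theta_r=9$ where $G_r\ge\frac1{2N}$;
- $\eta^1_r=1$ where $G_r\le\frac1{4N}$, and $\eta^1_r=0$ where $G_r\ge\frac1{3N}$;
- $\eta^9_r=1$ where $G_r\ge\frac1N$, and $\eta^9_r=0$ where $G_r\le\frac1{2N}$.

For a flag $j$ with vertex $r$, write $\theta_j=\theta_r$. This will be its default value. For a row $C$, let $\eta_{C,j}$ be $\eta^1_r$ or $\eta^9_r$ according as $t^C_j$ is 1 or 9. Then
$$\eta_{C,j}(p)>0\quad\Longrightarrow\quad\theta_j(p)=t^C_j.\tag{1}$$

Choose $\rho>0$ so small that $G_r\le\frac1{4N}$ within distance $3\rho$ of $L_\ell$ whenever $r\notin\sigma_\ell$. For a boundary row $C$ belonging to side $\ell$, choose smooth functions $\alpha_C,\kappa_C:I^3\to[0,1]$ that depend only on the two coordinates constant on $L_\ell$, such that:

- $\alpha_C=1$ within distance $2\rho$ of $L_\ell$, and $\alpha_C=0$ at distance at least $3\rho$;
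- $\kappa_C=1$ on $L_\ell$, and $\kappa_C=0$ at distance at least $\rho$.

For the other rows, put $\alpha_C=\kappa_C=1$.

Choose $\delta>0$ so that any two of the numbers $1$, $9$, and the thresholds differ by more than $4\delta$. Let $b:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\delta,\delta]$, and equal to 0 outside $(-2\delta,2\delta)$. Define
$$\beta_C(z,p)=\alpha_C(p)\prod_j\Big(1-\eta_{C,j}(p)\big(1-b(z_j-u^C_j)\big)\Big),$$
$$\gamma_C(z,p)=\kappa_C(p)\prod_j b\big(4(z_j-u^C_j)\big),$$
where the products range over all flags. These functions will switch on the exceptions for row $C$.

If $C\ne C'$ and $j\in J_C\cup J_{C'}$, then one of $u^C_j,u^{C'}_j$ is a threshold that belongs only to its own row. Hence
$$|u^C_j-u^{C'}_j|>4\delta.\tag{2}$$
It follows that the functions $\gamma_C$ have pairwise disjoint supports. Supports are always taken to be closed.

**Step 5: Exceptions never overlap.** I claim that, for each $p$, the functions $\beta_C(\cdot,p)$ also have pairwise disjoint supports.

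Let $C\ne C'$, with $\alpha_C(p)>0$ and $\alpha_{C'}(p)>0$. It suffices to find a flag $j$ such that
$$j\in J_C\cup J_{C'}\quad\text{and}\quad\eta_{C,j}(p)=\eta_{C',j}(p)=1.\tag{3}$$
For then the two supports confine $z_j$ to within $2\delta$ of $u^C_j$ and $u^{C'}_j$, respectively, and (2) applies.

Two observations are needed. First, some vertex $r$ has $G_r(p)\ge1/N$, so $\eta^9_r(p)=1$. Second, if $C$ is not a cover row, then some flag in $J_C$ has a vertex $s$ with $\eta^1_s(p)=1$. For a conflict row, this is because nonadjacent vertices cannot both have positive barycentric coordinates. For a boundary row, it follows from $\alpha_C(p)>0$ and the choice of $\rho$. The same observation applies to $C'$.

There are three cases.

- If both rows are cover rows, any flag with vertex $r$ satisfies (3).
- If only one is a cover row, say $C'$, then the flag $(r,d_C)$ satisfies (3).
- If neither is a cover row, choose $j\in J_C$ and $j'\in J_{C'}$ by the second observation. The flag $j$ satisfies (3) unless its color is $d_{C'}$. The flag $j'$ satisfies (3) unless its color is $d_C$. If both failed, then $d_C$ and $d_{C'}$ would beat each other, which is impossible.

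This proves the claim.

**Step 6: The model.** For each flag $j$ and each parameter $a$, define
$$F_j(z,p)=\theta_j(p)+\sum_C\beta_C(z,p)\big(t^C_j-\theta_j(p)\big),$$
$$F_a(z,p)=5+\sum_C\gamma_C(z,p)\big(t^C_a-5\big).$$
These functions are smooth. At most one term of each sum is nonzero at any state, so their values lie in $[1,9]$.

No equation depends on its own variable. For a flag $j$, (1) shows that either $t^C_j-\theta_j(p)=0$ or $\beta_C(\cdot,p)$ does not depend on $z_j$. For a parameter $a$, the function $\gamma_C$ can depend on $p_a$ only if $C$ is a boundary row and $a$ is constant on its side. In that case $t^C_a=5$.

We have $\beta_C(u^C)=\gamma_C(u^C)=1$. By disjointness of supports, $F(u^C)=t^C$. Thus $F$ is a causal model that fits $D_M$.

To see that $F$ is regular, fix a state and draw an arrow $i\to j$ when $\partial F_j/\partial x_i\ne0$ there. I show that this graph is acyclic.

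*Case 1: the state lies in the support of some $\gamma_C$.* Every flag is within $\delta/2$ of its value in $u^C$. If $C$ is a boundary row, then $p$ is also within $\rho$ of $L_\ell$. Hence $\beta_C=1$ on a neighborhood of the state. By Step 5, all flag equations are constant on that neighborhood, so no arrow enters a flag.

Near the state, only $\gamma_C$ contributes to the parameter equations. An arrow between two parameters is therefore possible only if $C$ is a boundary row. It must then run from a constant coordinate of $L_\ell$ to the varying coordinate. So there is no cycle.

*Case 2: the state lies in the support of no $\gamma_C$.* The parameter equations are locally constant, so any cycle consists of flags. Hold $p$ fixed. By Step 5, at most one $\beta_C(\cdot,p)$ is nonzero near $z$. If there is none, there are no arrows between flags.

Otherwise, an arrow $i\to j$ between flags requires $\theta_j(p)\ne t^C_j$ and $\eta_{C,i}(p)>0$. By (1), the latter gives $\theta_i(p)=t^C_i$. So no flag is both the head and the tail of such arrows, and again there is no cycle.

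At every state, therefore, $DF$ is strictly triangular in some ordering of the variables. All principal minors of $\mathrm{Id}-DF$ equal 1, and $F$ is regular.

**Step 7: Polynomial equations.** Approximate each $F_i$ in the $C^1$ norm by a polynomial in the other $n-1$ variables. Correct the errors at the finitely many table arguments using a fixed family of interpolation polynomials. The correction tends to zero in $C^1$ as the approximation improves.

A sufficiently close corrected approximation takes values in $I$ and has positive principal minors throughout the compact cube. It belongs to $\mathcal T_{\rm poly}(n)$ and fits $D_M$ exactly. This proves (a). ∎

### Proof of stability in Proposition 2.1

Put $g(x)=F(x)-x$ and $\lambda_i=\varepsilon^i$. Trajectories stay in the cube because $F$ takes values there. There are finitely many possible sets of free variables. So it suffices to prove convergence for one such set, for all sufficiently small $\varepsilon$, uniformly in the values of the other variables.

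Renumber the free variables $1,\dots,m$, preserving their order, so that $\lambda_{k+1}\le\varepsilon\lambda_k$. Let $s_k(x)$ be the solution when variables $1,\dots,k$ are free and all others are set as in $x$. Thus $s_0(x)=x$. The implicit function theorem and compactness show that each $s_k$ is Lipschitz. Put
$$e_k=x_k-s_k(x)_k,\qquad E=\sum_{k=1}^m|e_k|.$$

Replacing $x_k$ by $s_k(x)_k$ in the argument of $s_{k-1}$ gives $s_k(x)$. Consequently,
$$\|x-s_k(x)\|=O\Big(\sum_{j\le k}|e_j|\Big).\tag{4}$$
In particular, $g_l(x)=O(E)$ for every free variable $l$.

The function $g_k(s_{k-1}(x))$ vanishes when $e_k=0$. By the Schur complement formula, its derivative in $x_k$ is minus a ratio of principal minors of $\mathrm{Id}-DF$. This derivative is therefore at most $-c$ for some constant $c>0$.

The value $s_k(x)_k$ depends only on the set variables and the slower free variables. Along a trajectory, it changes at rate $O(\varepsilon\lambda_kE)$. Together with (4), these facts give, at almost every time,
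$$\frac1{\lambda_k}\frac{d|e_k|}{dt}\le-c|e_k|+K\sum_{j<k}|e_j|+K\varepsilon E,$$
where $K$ does not depend on $\varepsilon$ or on the set values.

Choose $\mu\in(0,1)$ with $Km\mu\le c/4$, and let $\varepsilon$ be small enough that $Km\varepsilon\le c\mu^m/4$. Then $V=\sum_k\mu^k|e_k|/\lambda_k$ satisfies
$$\dot V\le-\frac c2\sum_k\mu^k|e_k|\le-\frac{c\lambda_m}{2}V$$
almost everywhere. Hence $E\to0$. By (4), the trajectory converges to $s_m(x)$, which is constant along the trajectory and is the solution of the intervention. ∎

### Proof of Theorem 4.2

In both cases, guess a solution for each intervention occurring in the formula, and check that these solutions make the formula true. The tests below use only equalities between values. So values other than the constants in the formula can be represented by short fresh rationals.

*Recursive models.* Also guess a causal ordering. Check that whenever a variable is free in two interventions whose solutions agree on its predecessors, the solutions agree on that variable. This condition is necessary. If it holds, each equation is consistently prescribed at finitely many points as a function of its predecessors, and it has a continuous extension with values in $I$.

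*Models in $\mathcal T_{\rm uniq}(n)$.* For each guessed state $x$, also guess the exact set $S$ of variables whose equations hold at $x$. It must contain the free variables of the corresponding intervention. Call $(x,S)$ a *record*. I claim that a finite set of records is realized in $\mathcal T_{\rm uniq}(n)$ if and only if:

$(*)$ for any two distinct records $(x,S)$ and $(y,S')$, the states $x$ and $y$ differ at a variable outside $S\cap S'$.

If they did not differ there, both states would solve one intervention. This would force $x=y$ and then $S=S'$. So $(*)$ is necessary.

For sufficiency, use induction on $n$, the case $n=0$ being trivial. For each value $c$ of $X_n$ occurring in a record, let $A_c$ consist of the records with $x_n=c$. Let $A_*$ consist of those with $X_n\in S$. After $X_n$ is deleted, each of these sets still satisfies $(*)$, and its states remain distinct. By induction, the sets are realized by models $T_c$ and $T_*$.

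Put $T_c=T_*$ for every unused value $c$, and fix one unused value $\bot\in I$. Give the first $n-1$ variables the equations of $T_{x_n}$. For a state $x'$ of these variables, let $F_n(x')=c$ if $(x',c)$ is the state of a record in $A_*$, and let $F_n(x')=\bot$ otherwise. By $(*)$, this model realizes every record.

An intervention that sets $X_n$ has a unique solution because each $T_c$ does. Moreover, for every $x'$, exactly the same equations among the first $n-1$ hold at $(x',F_n(x'))$ as hold at $x'$ in $T_*$. So interventions that leave $X_n$ free also have unique solutions.

Condition $(*)$ can be checked in polynomial time, which completes the proof. ∎

## Acknowledgments

The idea that finitely many prescribed solutions might disconnect a space of models was suggested by the cube tilings of Lagarias and Shor [1994]. The use of mutually exclusive exceptions to keep feedback consistent is modeled on the three-party process of Baumeler and Wolf [2016].
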